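\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Len}{\operatorname{Len}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\clip}{\operatorname{clip}}

\title{\bf Vanishing Coverage Bias Costs as Much as Zero Bias in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction set is multiaccurate if it has the right coverage and its coverage event is uncorrelated with every linear function of the covariates. The standard way to guarantee this exactly is randomized, and it gives long intervals when the dimension $d$ is proportional to the sample size $n$. We show that an asymptotic guarantee is no cheaper. With no assumption on the form of the regression, every method with vanishing bias nearly satisfies the dual constraints of quantile regression once its decisions are slightly smoothed. In the Gaussian linear model this gives a local asymptotic minimax theorem with an exact constant. Vanishing bias and zero bias inflate the best possible length by the same factor, which exceeds one when $d/n\to\gamma>0$ and is infinite when $\gamma\ge1$. At a single known distribution the inflation can be avoided, and the critical bias for doing so is $n^{-1/4}$. Finally, no stable deterministic method of bounded length has vanishing bias.
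\end{abstract}

\section{Introduction}

When the dimension is small, quantile regression does more than reach its nominal level. Its errors are also nearly uncorrelated with the features, a property known as multiaccuracy \citep{Duchi}. When the dimension is a constant fraction of the sample size, even its marginal coverage is biased \citep{Bai}.

\citet{GCCa} remove the bias in all directions, for every distribution and sample size, by comparing a dual variable of the regression with a random threshold. In a later article, \citet{GCCb} show that this randomization is substantial in high dimensions. They propose three deterministic corrections and study their marginal coverage asymptotically. Their experiments reveal a trade-off. The exactly unbiased intervals are up to twice as long as those of the corrected regressions, while the shortest intervals have larger multiaccuracy error. It is natural to suspect that the extra length and the randomization come from insisting on an \emph{exact} guarantee, and that a better correction could make the bias vanish asymptotically without either.

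In this article, we prove that no such correction exists. Our main result concerns the Gaussian linear model used in the simulations of \citet{GCCb}, with $d/n\to\gamma$. Let $\sigma$ be the limiting standard deviation of the Bayes prediction error. Among all procedures whose bias tends to zero on some small neighbourhood of the model, the local minimax length at coverage level $\tau$ is $\sigma L(\gamma)$, where
\begin{equation}\label{eq:L}
L(\gamma)=\inf\left\{\E\left[\frac{\Phi}{f(Z)}\right]:\ \Phi=\Phi(Z,G)\in[0,1],\ \ \E\Phi=\tau,\ \ \E[\Phi G]\ge\sqrt{\gamma\Var\Phi}\right\}.
\end{equation}
Here $Z$ and $G$ are independent standard normal variables with density $f$. Procedures that are exactly unbiased for every distribution come arbitrarily close to this value. Marginal coverage alone costs $\sigma L(0)$. For $90\%$ sets the ratio $L(\gamma)/L(0)$ has initial slope about $1.06$, and it diverges as $\gamma\uparrow1$. We also prove that any procedure with vanishing bias and bounded length is random, or highly sensitive to its training data, on a fraction of test points of order at least $\gamma/\log(e/\gamma)$.

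Section \ref{sec:dual} connects asymptotic unbiasedness to the quantile regression dual for general distributions. Section \ref{sec:price} gives the minimax theorem and describes when its bound can be evaded at a single distribution. Section \ref{sec:rand} treats derandomization. All proofs are in the appendices.

The closest earlier results concern marginal coverage. \citet{Faulk} and \citet{Hoff} use completeness to characterize sets with exactly constant coverage, and Hoff shows that the predictive density is the optimal score. \citet{Vovk} and \citet{TBR} study the universality of conformal prediction. Completeness gives no information once a small bias is allowed, and our main step is to find a substitute for it. For conditional guarantees, \citet{Barber} prove impossibility for very rich classes of groups, \citet{Areces} give lower bounds on training-conditional coverage error, and \citet{Kiyani} optimize length under weighted coverage constraints. None of these determines the attainable length in the proportional regime.

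We borrow several tools. Resampling from a finite population is the device of \citet{Barber}. It is normally used with a population so large that ties do not occur, whereas ours is only slightly larger than $n$. We combine it with the decomposition of \citet{ES} and, as in \citet{GCCb}, with Gaussian comparison inequalities \citep{Gordon,TOH}. The derandomization bound is an overlap gap argument in the style of \citet{GKPX}, and it uses a correlation inequality for reversible chains as in \citet{HS}.

\textbf{Notation:} Let $N=n+1$ and $S=(S_1,\dots,S_N)$, where $S_i=(X_i,Y_i)\in\R^d\times\R$ and $S_N$ is the test point. Put $\tilde X_i=(1,X_i)$, and let $X$ and $\tilde X$ be the matrices with rows $X_i$ and $\tilde X_i$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle u,v\rangle_N=u^\top v/N$ and $\|u\|_N=\|u\|/\sqrt N$. The length $|C|$ of $C\subseteq\R$ is its Lebesgue measure, and $\clip_T$ is coordinatewise projection onto $[-T,T]$. The level $\tau\in(0,1)$ is fixed, and $q$ is defined by $\PP(|Z|\le q)=\tau$. Dependence on $n$ is suppressed, and ``with high probability'' means with probability tending to one.

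\section{Asymptotic unbiasedness and the quantile dual}\label{sec:dual}

\subsection{Bias and length}

A procedure maps the training data, an independent random seed and a point $x$ measurably to a set $\hat C(x)\subseteq\R$. An example is the interval between two quantile estimates. We take procedures to be symmetric in distribution in the training points. A random shuffle ensures this and changes neither coverage nor length. For i.i.d.\ data from $P$, define
\[
\bias(\hat C,P)=\left\|\E_P\left[\tilde X_N\big(\one\{Y_N\in\hat C(X_N)\}-\tau\big)\right]\right\|.
\]
We call $\hat C$ \emph{unbiased} if this is zero for every $P$ with $\E_P\|X_1\|<\infty$. This is the guarantee of \citet{GCCa}. The expectation includes the training data, so our lower bounds also apply to training-conditional versions of the guarantee.

A \emph{model} is a family $\{P_\theta\}$ with a prior on $\theta$, which may be a point mass. Given $\theta$, the data are i.i.d.\ from $P_\theta$.

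\begin{assumption}\label{as:gen}
There is a constant $K$ such that $d\le Kn$ and, under every $P_\theta$, the vector $\tilde X_1$ satisfies $\E\tilde X_1\tilde X_1^\top=I$ and has sub-Gaussian norm at most $K$. The law of $Y_1\mid X_1$ has a density.
\end{assumption}

Let $\mathcal N_\delta(\theta)$ be the set of $P$ with $d_{\mathrm{TV}}(P,P_\theta)\le\delta$ and $\|\E_P\tilde X_1\tilde X_1^\top\|\le2$. A sequence of procedures is \emph{asymptotically unbiased} if, for some $\delta\in(0,1)$ and $\epsilon_n\to0$,
\begin{equation}\label{eq:au}
\sup_\theta\sup_{P\in\mathcal N_\delta(\theta)}\bias(\hat C,P)\le\epsilon_n\qquad\text{for all large }n.
\end{equation}
No rate is required, and nothing is required far from the model. Following \citet{Hajek}, we measure length by the worst case over a shrinking neighbourhood:
\[
\Len_{\delta,B}(\hat C)=\E_\theta\sup_{P\in\mathcal N_\delta(\theta)}\E_P\big[|\hat C(X_N)|\wedge B\big],\qquad
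\mathcal L(\hat C)=\lim_{B\to\infty}\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Len_{\delta,B}(\hat C).
\]
The limits in $B$ and $\delta$ are monotone, and $\E_\theta$ is an outer expectation if necessary. Truncation discounts rare events on which the set is unbounded.

\subsection{A smoothing theorem}

Let $\phi_i(S)$ be the probability, over the seed, that the procedure trained on $S_{-i}$ covers $S_i$. For $\phi\in[0,1]^N$, put
\[
M(S,\phi)=\frac1N\sum_{i=1}^N\tilde X_i(\phi_i-\tau).
\]
By exchangeability, $\bias(\hat C,P)=\|\E_PM(S,\phi(S))\|$. The equation $M(S,\phi)=0$ says that $\tau\one-\phi$ is feasible for the dual of quantile regression. By completeness of the order statistics \citep{Halmos}, an unbiased procedure satisfies this equation on every dataset. An asymptotically unbiased procedure need not come close to satisfying it, as the one in Theorem \ref{thm:super}(i) shows. We recover the equation by averaging over two small perturbations of the data.

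The first creates a few ties. Fix $\delta$ as in (\ref{eq:au}) and choose integers $R=R_n$ with
\begin{equation}\label{eq:R}
R/N\to\infty\qquad\text{and}\qquad\epsilon_n(R/N)^k\to0\ \text{ for every }k.
\end{equation}
This is possible because $\epsilon_n\to0$. Give each index an independent label, which is $0$ with probability $1-\delta$ and otherwise uniform on $[R]=\{1,\dots,R\}$. For each nonzero label that occurs, choose a uniformly random representative among the points with that label, and overwrite the others with it. Call the result $S^*$. The second perturbation, $S^\rho$, replaces each point independently with probability $\rho$ by a new draw from $P_\theta$. Define
\[
\psi(S)=\E[\phi(S^*)\mid S],\qquad\bar\phi=\E[\psi(S^\rho)\mid S,\theta].
\]

\begin{theorem}\label{thm:smooth}
Suppose that Assumption \ref{as:gen}, (\ref{eq:au}) and (\ref{eq:R}) hold. There is a constant $C$, depending only on $K$, such that for every $\rho\in(0,1)$,
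\[
\limsup_{n\to\infty}\ \sup_\theta\ \E_{P_\theta}\|M(S,\bar\phi)\|^2\le C\rho.
\]
\end{theorem}

To turn this into a bound on length, let $p(\cdot\mid X,Y_{-i})$ be the predictive density of $Y_i$ under the model, with $\theta$ integrated out. Define the scores $s_i=1/p(Y_i\mid X,Y_{-i})$ and $s_i^B=s_i\wedge B$, and let
\[
V_{B,r}=\min\left\{\langle s^B,\phi\rangle_N:\ \phi\in[0,1]^N,\ \|M(S,\phi)\|\le r\right\}.
\]
After the substitution $\eta=\tau\one-\phi$, this is the dual of a quantile regression of the scores on $\tilde X$ with a Euclidean norm penalty.

\begin{corollary}\label{cor:length}
Suppose that Assumption \ref{as:gen} and (\ref{eq:au}) hold, and that
\begin{equation}\label{eq:stable}
\lim_{\rho\downarrow0}\limsup_{n\to\infty}\E\|s^B(S)-s^B(S^\rho)\|_N=0.
\end{equation}
Then $\Len_{\delta,B}(\hat C)\ge\E V_{B,r}-o(1)$ for every $r>0$.
\end{corollary}

Condition (\ref{eq:stable}) concerns the model and places no restriction on the procedure. It always holds when $\theta$ is fixed, since $s_i$ then depends only on $S_i$.

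\section{The high-dimensional price of unbiasedness}\label{sec:price}

\subsection{Local minimax length}

\begin{assumption}\label{as:gauss}
The model is $Y_i=X_i^\top\beta+\xi_i$, where $X_i\sim\mathcal N(0,I_d)$, $\xi_i\sim\mathcal N(0,1)$ and $\theta=\beta\sim\mathcal N(0,\kappa^2I_d/d)$ are independent. Here $\kappa\ge0$ is fixed and $d/n\to\gamma\in(0,\infty)$.
\end{assumption}

The simulations of \citet{GCCb} use $\kappa=1$, while $\kappa=0$ means that the regression function is known. Let $\mu\ge0$ solve $\mu=\kappa^2\big(1-\frac{\mu}{\gamma(1+\mu)}\big)$ and put $\sigma^2=1+\mu$. The following is our main result.

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:gauss},
\[
\inf_{\hat C\text{ asymptotically unbiased}}\mathcal L(\hat C)\ =\ \inf_{\hat C\text{ unbiased}}\mathcal L(\hat C)\ =\ \sigma L(\gamma).
\]
\end{theorem}

If only marginal coverage is required, the same proof, keeping only the first coordinate of $M$, gives the value $\sigma L(0)$. This is the length of the Bayes prediction interval. The factor $L(\gamma)/L(0)$ is therefore due entirely to multiaccuracy, and it does not depend on $\kappa$.

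\begin{proposition}\label{prop:L}
We have $L(0)=2q$ and $2q<L(\gamma)<\infty$ for $0<\gamma<1$. Moreover, $L(\gamma)\to\infty$ as $\gamma\uparrow1$, and $L(\gamma)=\infty$ for $\gamma\ge1$. As $\gamma\downarrow0$,
\[
\frac{L(\gamma)}{L(0)}=1+\frac{\tau(1-\tau)}{8f(q)^2}\,\gamma+o(\gamma).
\]
\end{proposition}

The upper bound in Theorem \ref{thm:main} comes from a variant of the randomized dual method of \citet{GCCa}. It uses an estimate of $s_i$ as its score and adds safeguards against contamination.

\subsection{Superefficiency}

As with Hodges' estimator, the minimax bound can be beaten if length is measured at one distribution only. Let $\mathcal L_0(\hat C)=\lim_{B\to\infty}\limsup_n\Len_{0,B}(\hat C)$ be the length at the model itself.

\begin{theorem}\label{thm:super}
Let Assumption \ref{as:gauss} hold with $\kappa=0$. Fix $\delta\in(0,1)$ and $\epsilon_n\to0$, and let $\mathcal L_0^*$ be the infimum of $\mathcal L_0$ over procedures satisfying (\ref{eq:au}).
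\begin{enumerate}
\item[(i)] If $n^{1/4}\epsilon_n\to\infty$, then $\mathcal L_0^*=L(0)$.
\item[(ii)] If $n^{1/4}\epsilon_n\to0$, then $\mathcal L_0^*>L(0)$.
\item[(iii)] If $n^k\epsilon_n\to0$ for every $k$, then $\mathcal L_0^*=L(\gamma)$.
\end{enumerate}
\end{theorem}

The procedure in (i) tests the model and gives a trivial answer when the test rejects. The proof of Corollary \ref{cor:length} shows that any such gain is fragile: it disappears when $o(n)$ randomly chosen observations are duplicated.

\section{Limits of derandomization}\label{sec:rand}

Determinism alone is a weak restriction, since a seed can be read off the low-order digits of continuous data. See \citet{NR} for derandomization in the related problem of multicalibration. What a user wants is an answer that survives a new seed and a slight change of the training set.

To formalize this, extend the data to an infinite sequence $S_1,S_2,\dots$ drawn from $P_\theta$. A \emph{$\rho$-perturbation} is a random map $\pi:[n]\to\mathbb N\setminus\{N\}$, independent of $\theta$ and the data, such that
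\[
\E\big[\#\{i:\pi(i)\ne i\}+\#\{i\ne j:\pi(i)=\pi(j)\}\big]\le\rho n.
\]
Let $\hat C^\pi$ be trained on $(S_{\pi(i)})_{i\le n}$ with an independent seed. The \emph{instability} of a symmetric procedure is
\[
\Delta(\hat C)=\lim_{\rho\downarrow0}\limsup_{n\to\infty}\sup_\pi\PP\left(\one\{Y_N\in\hat C(X_N)\}\ne\one\{Y_N\in\hat C^\pi(X_N)\}\right).
\]
For example, strong convexity gives $\Delta=0$ for quantile regressions with a fixed offset and a penalty $\lambda n\|\beta\|^2$, for fixed $\lambda>0$.

\begin{theorem}\label{thm:rand}
Let Assumption \ref{as:gauss} hold. If $\hat C$ is asymptotically unbiased and $\mathcal L(\hat C)\le\ell<\infty$, then
\[
\Delta(\hat C)\ge\frac{c\,\gamma}{\log(e/\gamma)},
\]
where $c>0$ depends only on $\ell$ and $\tau$.
\end{theorem}

For comparison, a vertex of the dual feasible set has at most $d+1$ fractional coordinates. The random threshold of \citet{GCCa} thus affects at most a fraction $\gamma+o(1)$ of test points per fitted quantile.

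\section{Conclusions}

In proportional dimensions, longer sets and randomized decisions are consequences of multiaccuracy itself. They remain when the guarantee is only asymptotic and only local. Any method that is stable and of bounded length, or that is shorter than $\sigma L(\gamma)$, has non-vanishing bias arbitrarily close to the Gaussian linear model.

Our results have several limits. They concern bias over all directions. This covers a coordinatewise bias of $o(n^{-1/2})$, but not larger coordinatewise tolerances. The least favourable distributions in Theorem \ref{thm:main} have atoms, and we do not know whether bounded density ratios suffice. The procedure attaining the bound need not return an interval, and its safeguard against contamination is not computationally efficient. We have not determined $\mathcal L_0^*$ for polynomial tolerances below $n^{-1/4}$, or whether the logarithm in Theorem \ref{thm:rand} is needed.

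\appendix

\section{Proofs for Section \ref{sec:dual}}

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$. The published results that we use are stated in Appendix \ref{app:tools}.

We recall the Efron--Stein decomposition. A square-integrable function $F$ of i.i.d.\ variables is an orthogonal sum $\sum_{I\subseteq[N]}F_I(S_I)$, in which $F_I$ has mean zero in each argument. Write $F^{=k}$ for the sum of the terms with $|I|=k$. Then $\E[F(S^\rho)\mid S]=\sum_k(1-\rho)^kF^{=k}(S)$. If $F$ is symmetric, then $F_I$ is a symmetric kernel $F_k$ depending only on $k=|I|$.

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
It suffices to treat an arbitrary sequence $\theta=\theta_n$. Lemma \ref{lem:sv} gives $\E\|\tilde X\|^2\le CN$. Let $D$ be the set of indices that share a nonzero label with another index. The expected number of ordered pairs sharing a nonzero label is at most $N^2/R$, and $\PP(i\in D)\le N/R\to0$.

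\emph{Step 1: $S^*$ is an i.i.d.\ sample from a nearby distribution.} For $j\in[R]$, let $W_j$ be the representative point of label $j$ if that label occurs, and a new draw from $P_\theta$ otherwise. Given the labels and the choice of representatives, the $W_j$ and the points with label $0$ are i.i.d.\ from $P_\theta$. So, given $W$, the sample $S^*$ is i.i.d.\ from
\[
P_W=(1-\delta)P_\theta+\delta\hat P_W,
\]
where $\hat P_W$ is the empirical law of $W$. Let $\Sigma_W=\E_{P_W}\tilde X_1\tilde X_1^\top$. Since $d/R\to0$, Lemma \ref{lem:sv} gives $\E[\|\Sigma_W\|\one\{\|\Sigma_W\|>2\}]\le Ce^{-cR}$. If $\|\Sigma_W\|\le2$, then $P_W\in\mathcal N_\delta(\theta)$. In every case, $\bias(\hat C,P_W)^2\le\|\Sigma_W\|$. Writing $M^*=M(S^*,\phi(S^*))$, we obtain
\begin{equation}\label{eq:small}
\E\big\|\E[M^*\mid W]\big\|^2\le\epsilon_n^2+Ce^{-cR}.
\end{equation}

Next, collecting the coefficients of repeated rows gives $M^*-M(S,\phi(S^*))=\tilde X^\top w/N$ for a vector $w$ supported on $D$. A tied group of size $m$ contributes at most $(m-1)^2+(m-1)=m(m-1)$ to $\|w\|^2$. The labels are independent of $S$, so
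\begin{equation}\label{eq:ties}
\E\|M^*-M(S,\phi(S^*))\|^2\le CN/R\to0.
\end{equation}
In particular, $\E\|M^*\|^2\le C$.

\emph{Step 2: components of each fixed degree vanish.} The function $F(S)=\E[M^*\mid S]$ is symmetric. Fix $k\ge0$ and extend its component of degree $k$ to the population:
\[
v(W)=\sum_{I\subseteq[R],\,|I|=k}F_k(W_I).
\]
For large $n$, orthogonality gives $\E\|v\|^2=\binom Rk\binom Nk^{-1}\E\|F^{=k}\|^2\le C(2R/N)^k$. By (\ref{eq:small}), (\ref{eq:R}) and the Cauchy--Schwarz inequality, $\E[v^\top M^*]\to0$.

We now compute this expectation in a second way. Let $\Lambda\subseteq[N]$ be the set of representatives. Terms of $v$ that involve an unused label have mean zero given $S$, the labels and $\Lambda$. Thus $v$ may be replaced by $\sum_{I\subseteq\Lambda,|I|=k}F_k(S_I)$.

Let $\mathcal T$ record $|\Lambda|$ and which points overwrite which. Then $M^*$ is a function of $(S,\mathcal T)$, and $(\mathcal T,\Lambda)$ is independent of $S$. With $p_I=\PP(I\subseteq\Lambda\mid\mathcal T)$, it follows that
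\[
\E[v^\top M^*]=\E\Big[\sum_{I\subseteq[N],\,|I|=k}p_I\,F_k(S_I)^\top M^*\Big].
\]
Given $\mathcal T$, the set $\Lambda\setminus D$ is uniform among the subsets of $D^c$ of its size. Also, $|\Lambda\setminus D|/|D^c|\to\delta$ in probability and $\PP(I\cap D\ne\emptyset)\to0$. Hence $\E(p_I-\delta^k)^2\to0$, and this expectation does not depend on $I$. By orthogonality,
\[
\E\Big\|\sum_{|I|=k}(p_I-\delta^k)F_k(S_I)\Big\|^2=\E(p_I-\delta^k)^2\;\E\|F^{=k}\|^2\to0.
\]
Therefore $\E[v^\top M^*]=\delta^k\E[(F^{=k})^\top M^*]+o(1)=\delta^k\E\|F^{=k}\|^2+o(1)$. Comparing the two computations gives $\E\|F^{=k}\|^2\to0$.

\emph{Step 3: smoothing removes the remaining components.} Since $\E\|F\|^2\le C$, Step 2 implies that $\E[F(S^\rho)\mid S]\to0$ in $L^2$. By (\ref{eq:ties}), $F(S)-M(S,\psi(S))\to0$ in $L^2$. Hence $\E[M(S^\rho,\psi(S^\rho))\mid S]\to0$ in $L^2$.

On the other hand, $M(S,\bar\phi)=\E[M(S,\psi(S^\rho))\mid S]$. If $E$ is the set of resampled indices, then for every $\phi\in[0,1]^N$,
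\[
\|M(S,\phi)-M(S^\rho,\phi)\|\le(\|\tilde X\|+\|\tilde X^\rho\|)\sqrt{|E|}/N.
\]
The set $E$ is independent of each of the two matrices, so the right side has second moment at most $C\rho$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:length}]
Let $\hat C^*$ be trained on the first $n$ points of $S^*$. By Step 1 above,
\begin{equation}\label{eq:first}
\Len_{\delta,B}(\hat C)\ge\E\big[|\hat C^*(X_N^*)|\wedge B\big]-o(1).
\end{equation}
When $N\notin D$, this set depends only on $(X,Y_{-N})$ and independent randomness. For any set $A$ and density $p$, we have $\int_A(B\wedge p^{-1})\,p\le|A|\wedge B$. So the right side of (\ref{eq:first}) is at least $\E[\phi_N(S^*)s_N^B(S)]-o(1)$.

By exchangeability, this last expectation equals $\E\langle\psi(S),s^B(S)\rangle_N$. Since $S^\rho$ has the same law as $S$, it also equals $\E\langle\psi(S^\rho),s^B(S^\rho)\rangle_N$. Thus
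\begin{equation}\label{eq:cost}
\E\langle\bar\phi,s^B(S)\rangle_N\le\Len_{\delta,B}(\hat C)+\E\|s^B(S)-s^B(S^\rho)\|_N+o(1).
\end{equation}
By Theorem \ref{thm:smooth}, $\bar\phi$ is feasible for $V_{B,r}$ except with probability $C\rho/r^2+o(1)$. Since $0\le V_{B,r}\le B$, the result follows on letting $\rho\downarrow0$.
\end{proof}

\section{Proofs for Section \ref{sec:price}}

\subsection{Preliminaries}

Let $\Omega=(I+\kappa^2XX^\top/d)^{-1}$ and $e=\Omega Y$. Then $e=Y-X\hat\beta$, where $\hat\beta=\kappa^2X^\top e/d$ is the ridge estimate on all $N$ points. Let $z=\chi e/\|e\|$, where $\chi^2$ is an independent chi-squared variable with $N$ degrees of freedom. Define the Lipschitz function $a_B(x)=B\wedge(\sigma/f(x))$.

\begin{lemma}\label{lem:scores}
We have $z\sim\mathcal N(0,I_N)$, and both $\|z-\sigma e\|_N$ and $\|s^B-a_B(z)\|_N$ tend to zero in probability. Condition (\ref{eq:stable}) holds.

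Let $\mathcal V$ be the span of the first $k$ columns of $X$, where $1\le k<N$, and let $\Pi$ be the projection onto $z^\perp$. Given $z$, the spaces $\mathcal V\cap z^\perp$ and $\Pi\mathcal V$ are uniformly distributed subspaces of $z^\perp$, of dimensions $k-1$ and $k$.
\end{lemma}

\begin{proof}
For every orthogonal matrix $O$, the pair $(OX,Oe)$ has the same law as $(X,e)$. Given $X$, we have $e\sim\mathcal N(0,\Omega)$, so almost surely $e$ lies in neither $\mathcal V$ nor $\mathcal V^\perp$. These facts give the law of $z$ and the last assertion.

Given $X$, the vector $Y$ has precision matrix $\Omega$, so $1/s_i=\sqrt{\Omega_{ii}}\,f(e_i/\sqrt{\Omega_{ii}})$. The remaining claims are immediate if $\kappa=0$. Otherwise,
\[
1/\Omega_{ii}=1+X_i^\top(X_{-i}^\top X_{-i}+d\kappa^{-2}I)^{-1}X_i.
\]
Given $X_{-i}$, the quadratic form has variance $O(1/d)$. Its mean is the trace of the inverse matrix, which tends to $\mu$ by the Marchenko--Pastur law. So $\Omega_{ii}\to\sigma^{-2}$ in probability. Since $0\preceq\Omega\preceq I$, also $\|e\|_N^2\to\sigma^{-2}$. Both convergence claims follow by exchangeability.

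Let $E$ be the resampled set in $S^\rho$. Subtracting the two ridge equations gives
\[
(X_{E^c}^\top X_{E^c}+d\kappa^{-2}I)(\hat\beta^\rho-\hat\beta)=(X_E^\rho)^\top e_E^\rho-X_E^\top e_E.
\]
The right side has expected norm at most $CN\sqrt\rho$. Also, $\|X_{E^c}(X_{E^c}^\top X_{E^c}+d\kappa^{-2}I)^{-1}\|\le\kappa/(2\sqrt d)$. Hence $\E\|(e^\rho-e)_{E^c}\|\le C\sqrt{\rho N}$. Since $a_B$ is bounded and Lipschitz, (\ref{eq:stable}) follows.
\end{proof}

The next lemma lets us correct an approximate solution of $M=0$.

\begin{lemma}\label{lem:repair}
Let $\gamma<1$. There are constants $c_1,\alpha_0,r_0>0$ with the following properties. Call $I\subseteq[N]$ \emph{regular} for a dataset if $\|\tilde X_I\|\le3\sqrt N$ and $\|\tilde X_Iv\|_1\ge2c_1N\|v\|$ for all $v$.
\begin{enumerate}
\item[(a)] Under the model, with high probability every $I$ with $|I|\ge(1-\alpha_0)N$ is regular.
\item[(b)] For any dataset, let $I$ be regular and let $E\subseteq I$ have size at most $\alpha_0N$. Let $Q$ be the set of $\phi\in[0,1]^N$ that equal $0$ on $E$ and $\tau$ off $I$. Then every $\phi\in Q$ is within $\ell_\infty$ distance $\|M(S,\phi)\|/r_0$ of a point of $Q$ at which $M=0$.
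\end{enumerate}
\end{lemma}

\begin{proof}
With high probability, $\|\tilde X\|\le3\sqrt N$. Let $0<a<(1-\gamma)/2$, let $|J|=N-\lfloor aN\rfloor$, and write $v=(v_0,v_1)$. Projecting out the constant vector and applying Lemma \ref{lem:sv} gives $\|\tilde X_Jv\|\ge c\sqrt N\|v_1\|$. The same lemma gives $\|\tilde X_Jv\|\ge|v_0|\sqrt{|J|}-3\sqrt N\|v_1\|$. So, with probability at least $1-4e^{-cN}$, we have $\|\tilde X_Jv\|\ge c\sqrt N\|v\|$ for all $v$, where $c$ does not depend on $a$. For small $a$, a union bound makes this hold for all such $J$ with high probability.

Choose $J$ by deleting the largest entries of $\tilde Xv$ in absolute value. The remaining entries are at most $\|\tilde Xv\|_1/(aN)$. Thus $\|\tilde Xv\|_1\ge4c_1N\|v\|$, with $c_1=ac/4$.

Put $\tau_0=\tau\wedge(1-\tau)$, $r_0=c_1\tau_0/2$ and $\alpha_0=(r_0/3)^2$. Any $\alpha_0N$ rows of a matrix of norm at most $3\sqrt N$ contribute at most $r_0N\|v\|$ to the $\ell_1$ norm. This proves (a).

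In (b), the same estimate gives $\|\tilde X_{I\setminus E}v\|_1\ge c_1N\|v\|$. Comparing support functions, the set $\{\tilde X_{I\setminus E}^\top\eta/N:\|\eta\|_\infty\le\tau_0\}$ contains the centred ball of radius $2r_0$. The coordinates in $E$ shift $M$ by at most $r_0$, so $M(S,Q)$ contains the centred ball of radius $r_0$. Choose a point of $Q$ whose image has norm $r_0$ and points opposite to $M(S,\phi)$. Mixing it into $\phi$ with weight $\|M(S,\phi)\|/(\|M(S,\phi)\|+r_0)$ gives the required point.
\end{proof}

\subsection{Analysis of the limiting program}

\begin{proof}[Proof of Proposition \ref{prop:L}]
The feasible set in (\ref{eq:L}) is convex and weakly compact in $L^2$, and the objective is weakly lower semicontinuous. So the infimum is attained. Write $s=1/f(Z)$, $s_0=1/f(q)$ and $\Phi_0=\one\{|Z|\le q\}$. If $\E\Phi=\tau$, then
\begin{equation}\label{eq:NP}
\E[\Phi s]-2q=\E[(\Phi-\Phi_0)(s-s_0)]=\E\big[|\Phi-\Phi_0|\,|s-s_0|\big].
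\end{equation}
Since $\Phi_0$ is feasible only for $\gamma=0$, we get $L(0)=2q<L(\gamma)$ for $\gamma>0$.

Let $\gamma<1$. Choose $T$ so that the correlation of $\clip_T(G)$ with $G$ exceeds $\sqrt\gamma$. For small $t>0$ and then large $A$, the function
\begin{equation}\label{eq:slater}
\Phi_1=\big(\tau+t\clip_T(G)\big)\,\one\{|Z|\le A\}/\PP(|Z|\le A)
\end{equation}
is nonnegative and has mean $\tau$, supremum below one and finite cost. It satisfies the last constraint in (\ref{eq:L}) strictly. Thus $L(\gamma)<\infty$.

For $\gamma\ge1$, the equality case of the Cauchy--Schwarz inequality shows that only $\Phi\equiv\tau$ is feasible, and its cost is infinite. If $L$ stayed bounded as $\gamma\uparrow1$, a weak limit of minimizers would be feasible at $\gamma=1$ with finite cost, which is impossible.

Finally, $s$ has a continuous density near $s_0$, with value $\nu=2f(q)^2/q$ there. Choose $s_t$ so that $\Phi^t=\one\{s\le s_t+tG\}$ has mean $\tau$. As $t\downarrow0$, dominated convergence gives
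\[
s_t=s_0+o(t),\qquad\E[\Phi^tG]=\nu t+o(t),\qquad\E[\Phi^ts]=2q+\nu t^2/2+o(t^2).
\]
So $\Phi^t$ is feasible for some $t=(1+o(1))\sqrt{\gamma\tau(1-\tau)}/\nu$, and $L(\gamma)\le2q+\nu t^2/2+o(t^2)$.

By (\ref{eq:NP}), minimizers $\Phi$ then tend to $\Phi_0$ in probability. Hence $\Var\Phi\to\tau(1-\tau)$ and $\E[\Phi G]\ge\nu t-o(t)$. Minimizing $(\Phi-\Phi_0)(s-s_0-tG)$ pointwise gives
\[
\E[\Phi s]-2q\ge t\,\E[\Phi G]+\E\big[(\one\{s\le s_0+tG\}-\Phi_0)(s-s_0-tG)\big]\ge\nu t^2/2-o(t^2).
\]
Thus $L(\gamma)=2q+\gamma\tau(1-\tau)/(2\nu)+o(\gamma)$, as claimed.
\end{proof}

\subsection{Reduction to the limiting program}

\begin{lemma}\label{lem:lower}
For every $\ell<L(\gamma)$ there are $B,r>0$ such that $V_{B,r}\ge\sigma\ell$ with high probability.
\end{lemma}

\begin{proof}
First let $\gamma<1$. Fix $\ell<\ell'<L(\gamma)$, and let $\mathcal V$ be the column space of $X$. For some constant $C_0$, the least singular value of $X$ is at least $\sqrt N/C_0$ with high probability. Let $\mathcal K$ be the set of $w\in z^\perp$ for which some $\phi\in[0,1]^N$ satisfies
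\[
\langle a_B(z),\phi\rangle_N\le\sigma\ell',\qquad|\langle\one,\phi\rangle_N-\tau|\le r,\qquad\|w-\Pi(\phi-\tau\one)\|_N\le C_0r.
\]
This set is compact and convex, and it depends only on $z$.

Suppose that $V_{B,r}<\sigma\ell$, with minimizer $\phi$. Outside an event of vanishing probability, $\phi$ satisfies the first two conditions by Lemma \ref{lem:scores}, and the projection of $\phi-\tau\one$ on $\mathcal V$ has $\|\cdot\|_N$-norm at most $C_0r$. Subtracting from $\Pi(\phi-\tau\one)$ its projection on $\mathcal V\cap z^\perp$ then gives a point of $\mathcal K$ orthogonal to $\mathcal V\cap z^\perp$. By Lemma \ref{lem:gordon}, applied given $z$, it suffices to show that with high probability no $w\in\mathcal K$ satisfies $g^\top w\ge\|h\|\|w\|$.

Realize $z,g,h$ as initial segments of infinite i.i.d.\ sequences. Almost surely, $\|h\|^2/N\to\gamma$, and the empirical law of $(z_i,g_i)$ converges to that of $(Z,G)$ together with its second moments. Suppose that on such an outcome a suitable $w$ exists for infinitely many $n$. A weak limit of the empirical laws of $(z_i,g_i,\phi_i)$ is then the law of a triple $(Z,G,\Phi)$ with
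\[
\E[\Phi a_B(Z)]\le\sigma\ell',\quad|\E\Phi-\tau|\le r,\quad\E[\Phi G]\ge\sqrt{\gamma\big(\E(\Phi-\tau)^2-\E[\Phi Z]^2\big)}-2C_0r.
\]
If such triples existed for all $B$ and $r$, a further weak limit would give one with $B=\infty$ and $r=0$. Put $\Phi'=\E[\Phi\mid|Z|,G]$. Since $Z$ is orthogonal to all functions of $(|Z|,G)$, we have $\Var\Phi'\le\Var\Phi-\E[\Phi Z]^2$. So $\Phi'$ would be feasible in (\ref{eq:L}) with cost at most $\ell'$, a contradiction. Hence some $B$ and $r$ admit no such triple, which proves the lemma for $\gamma<1$.

If $\gamma\ge1$, choose $\gamma'<1$ with $L(\gamma')>\ell$, and apply the same argument to the first $\lfloor\gamma'N\rfloor$ columns.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $\gamma<1$ and $\ell>L(\gamma)$. For all large $A_0$, with high probability there is $\phi\in[0,1]^N$ with $M(S,\phi)=0$, $\langle\phi,1/f(z)\rangle_N\le\ell$, and $\phi_i=0$ whenever $|z_i|>A_0$.
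\end{lemma}

\begin{proof}
Take a minimizer in (\ref{eq:L}). By convexity we may assume that it is even in $Z$. Mix it with a small multiple of (\ref{eq:slater}), set it to zero for $|Z|>A_0$, and rescale to restore the mean. For large $A_0$, the resulting $\Phi$ has $\sup\Phi<1$, cost below $\ell$, and $\E[\Phi G]>\sqrt{\gamma\Var\Phi}$.

Let $\mathcal K$ consist of the vectors $\phi-\tau\one$ that are orthogonal to $\one$ and $z$, where $\phi\in[0,1]^N$ meets the stated cost and support conditions. With $g$ as in Lemma \ref{lem:gordon}, put $\phi_i=\Phi(z_i,g_i)(1+b_0+b_1z_i)$. Orthogonality to $\one$ and $z$ is a linear system for $(b_0,b_1)$. Its matrix tends to $\operatorname{diag}(\tau,\E[\Phi Z^2])$, and its right side tends to zero. So $b_0,b_1\to0$ in probability.

By the law of large numbers, with high probability $w=\phi-\tau\one$ lies in $\mathcal K$ and satisfies $g^\top w\ge\|h\|\|w\|$. By Lemma \ref{lem:gordon}, with high probability some point of $\mathcal K$ is orthogonal to $\Pi\mathcal V$, where $\mathcal V$ is the column space of $X$. That point is also orthogonal to $z$ and $\one$, and hence to every column of $\tilde X$.
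\end{proof}

\subsection{Final steps}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition (\ref{eq:au}) is preserved when $\delta$ decreases. Corollary \ref{cor:length} and Lemmas \ref{lem:scores} and \ref{lem:lower} therefore give $\mathcal L(\hat C)\ge\sigma L(\gamma)$ for every asymptotically unbiased procedure. It remains, for $\gamma<1$ and $\zeta>0$, to construct an unbiased procedure with $\mathcal L(\hat C)\le\sigma L(\gamma)+5\zeta$.

\emph{The procedure.} Its constants $A$, $b$ and $T$ will be chosen in that order. Given any dataset $S'$ of size $N$, define $\phi'$ as follows.
\begin{enumerate}
\item Choose $I$ uniformly among the largest regular sets. This step uses only the covariates.
\item Let $\hat\beta'$ minimize $\sum_{i\in I}H_T(Y_i'-X_i'^\top\beta)+d\|\beta\|^2/(2\kappa^2)$, where $H_T$ is the Huber loss with derivative $\clip_T$. Set $\hat\beta'=0$ if $\kappa=0$. Put $\hat s=a_b(\sigma(Y'-X'\hat\beta'))$.
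\item Let $\phi'$ minimize $\langle\hat s,\phi\rangle_N+\zeta\|\phi\|_N^2$ over all $\phi\in[0,1]^N$ with $M(S',\phi)=0$, with $\phi_i=\tau$ for $i\notin I$, and with $\phi_i=0$ for those $i\in I$ that have $|Y_i'|>A$.
\end{enumerate}
If there is no regular set or no feasible point, set $\phi'=\tau\one$. A candidate $y$ belongs to $\hat C(x)$ if $U<\phi_N'$, where $U$ is uniform on $[0,1]$ and $\phi'$ is computed from the training data together with $(x,y)$. The construction is equivariant under permutations and always has $M(S',\phi')=0$, so the procedure is unbiased.

\emph{Step 1: the cost under the model.} For a sample $S$ from the model, let $\phi^0$ be the output of step 3 with $I=[N]$ and scores $\hat s^0=a_b(\sigma e)$. Take $\phi$ from Lemma \ref{lem:upper}, with $\sigma\ell=\sigma L(\gamma)+\zeta$ and $\PP(|Z|>A_0)<\alpha_0/4$.

The fraction of indices with $|Y_i|>A$ converges to a number $p_A$, which tends to zero as $A\to\infty$. Set $\phi$ to zero on these indices, and apply Lemma \ref{lem:repair}(b) with $E=\{i:|z_i|>A_0\text{ or }|Y_i|>A\}$. This restores $M=0$ and raises $\langle\phi,\sigma/f(z)\rangle_N$ by at most $3\sigma\sqrt{p_A}/(r_0f(A_0))+o_\PP(1)$. Fix $A$ so that the first term is below $\zeta$ and $p_A<\alpha_0/4$. Optimality of $\phi^0$ and Lemma \ref{lem:scores} give, for every $b$,
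\[
\E[\phi_N^0s_N^b]=\E\langle\phi^0,\hat s^0\rangle_N+o(1)\le\sigma L(\gamma)+3\zeta+o(1).
\]
Let $w=\one\{|Y_N|\le A\}/f(\xi_N)$. Integrating over $Y_N$, once given $\beta$ and once not, shows that
\[
\E[\phi_N^0w]=\E\int_{-A}^A\phi_N^0\big(S_{-N},(X_N,y)\big)\,dy=\E\big[\phi_N^0s_N\one\{|Y_N|\le A\}\big].
\]
The event $s_N>b$ contributes at most $2A\,\PP(\inf_{|y|\le A}p(y\mid X,Y_{-N})<1/b)$. The predictive mean is tight and the predictive variance converges, so we can fix $b$ to make this at most $\zeta$ for large $n$. Thus
\begin{equation}\label{eq:clean}
\E[\phi_N^0w]\le\sigma L(\gamma)+4\zeta+o(1).
\end{equation}
Similarly, $\E[w\one\{w>t\}]\le2A\,\PP(f(A+|X_N^\top\beta|)<1/t)$, so $w$ is uniformly integrable.

\emph{Step 2: the effect of contamination.} Let $\delta\le\alpha_0/4$, and let $S'$ be any dataset that agrees with $S$ on a set $J$ of size at least $(1-2\delta)N$. The statements in this step hold simultaneously for all such $S'$, with high probability over $S$.

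The set $J$ is regular for $S'$. Hence $|I|\ge(1-2\delta)N$ and $|I\cap J|\ge(1-4\delta)N$. At most $\alpha_0N$ coordinates are forced to zero, whatever the value of $Y_N'$. So step 3 is feasible for every candidate $y$, by Lemma \ref{lem:repair}(b).

Suppose that $\kappa>0$. Since $d\hat\beta/\kappa^2=X^\top e$, the gradient of the Huber objective at $\hat\beta$ has norm at most $3N(\|e-\clip_T(e)\|_N+4T\sqrt\delta)$. That objective is $(d/\kappa^2)$-strongly convex, and $a_b$ is bounded and Lipschitz. Consequently,
\[
\|\hat s-\hat s^0\|_N\le C_b\big(\|e-\clip_T(e)\|_N+(T+1)\sqrt\delta\big).
\]
This bound also holds when $\kappa=0$. By Lemma \ref{lem:scores}, $\|e-\clip_T(e)\|_N$ converges to a constant that tends to zero as $T\to\infty$.

The programs defining $\phi^0$ and $\phi'$ have the same data and coordinate constraints on $I\cap J$. Take a feasible point of either one. Outside $I\cap J$, reset it to $0$ where the other program requires $0$, and to $\tau$ elsewhere. This moves it by at most $2\sqrt\delta$ in $\|\cdot\|_N$ and leaves $\|M\|\le12\sqrt\delta$ for the other dataset. Here we used that rows of $\tilde X'$ outside $I$ receive weight zero. By Lemma \ref{lem:repair}(b), the two feasible sets are within Hausdorff distance $\omega=C\sqrt\delta$.

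Both objectives are $(b+2\zeta)$-Lipschitz, and they differ by at most $\|\hat s-\hat s^0\|_N$. Strong convexity gives
\[
\|\phi'-\phi^0\|_N\le\omega+\sqrt{\big(2\|\hat s-\hat s^0\|_N+2(b+2\zeta)\omega\big)/\zeta}.
\]
This bound can be made arbitrarily small by taking $T$ large and then $\delta$ small.

\emph{Step 3: the length.} Given $\beta$ and $P\in\mathcal N_\delta(\beta)$, couple an i.i.d.\ sample $S'$ from $P$ with $S$, independently across coordinates, so that $\PP(S_i'\ne S_i)\le\delta$. There are at most $2\delta N$ mismatches, except with probability $e^{-\delta N/3}$. By exchangeability, $\PP(N\notin I)\le2\delta+o(1)$. When $N\in I$ and Step 2 applies, $\hat C(X_N')\subseteq[-A,A]$. Replacing the test covariate by $X_N$ and integrating over $Y_N$ given $\beta$, we get
\[
\E\big[|\hat C(X_N')|\wedge B\big]\le2\delta B+2\delta A+\E\big[\phi_N'(S_{-N}',S_N)\,w\big]+o(1).
\]
By exchangeability again, $\E|\phi_N'(S_{-N}',S_N)-\phi_N^0|\le\delta+\E\|\phi'-\phi^0\|_N$. By Step 2 and uniform integrability, we can fix $T$ so that, for all small $\delta$, the expectation involving $w$ is at most $\E[\phi_N^0w]+\zeta+o(1)$. For each $\beta$, the bounds on the error terms do not depend on $P$. Together with (\ref{eq:clean}), this gives $\mathcal L(\hat C)\le\sigma L(\gamma)+5\zeta$.
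\end{proof}

\subsection{Proof of Theorem \ref{thm:super}}

Let $P_0$ be the model distribution and put $h_i=\one\{|Y_i|\le q\}-\tau$. As in (\ref{eq:NP}), for $B\ge s_0+1$,
\begin{equation}\label{eq:NP2}
\Len_{0,B}(\hat C)\ge\E[\phi_Ns_N^B]\ge2q+\E\big[|\phi_N-\tau-h_N|\,|s_N^B-s_0|\big]-s_0\epsilon_n.
\end{equation}
In particular, $\mathcal L_0^*\ge L(0)$.

\emph{(i)} We use a statistic like that of \citet{CQ}. Let $Q$ be the inner product of the averages of $\tilde X_ih_i$ over two random halves of the training set. Output $[-q,q]$ if $Q\le\epsilon_n^2/2$. Otherwise, output $\R$ with probability $\tau$ and $\emptyset$ with probability $1-\tau$.

For $P\in\mathcal N_\delta(0)$, let $m=\E_P[\tilde X_1h_1]$. The second moment matrix of $\tilde X_1h_1$ has norm at most $2$. Hence $\E Q=\|m\|^2$ and $\Var Q\le C(\|m\|^2/n+d/n^2)\le C/n$. The bias equals $\|m\|\,\PP(Q\le\epsilon_n^2/2)$. If $\|m\|\le\epsilon_n$, this is at most $\epsilon_n$. Otherwise, Chebyshev's inequality bounds it by $C/(n\epsilon_n^3)$, which is at most $\epsilon_n$ for large $n$. Under $P_0$ we have $m=0$, so the output is $[-q,q]$ except with probability $C/(n\epsilon_n^4)\to0$.

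\emph{(ii)} We use a mixture of alternatives, as in \citet{IS}. Choose $t=t_n$ with $\epsilon_n/t\to0$ and $n^{1/4}t\to0$. Fix $T$, draw $u\sim\mathcal N(0,I_d/d)$, and define
\[
\frac{dP_u}{dP_0}(S_i)=1+t\clip_T(u^\top X_i)\,h_i.
\]
The covariate law is unchanged, so $P_u\in\mathcal N_\delta(0)$ for large $n$. Let $\Lambda_u$ be the likelihood ratio of the whole sample. The Gaussian covariance identity gives $|\E_X[\clip_T(u^\top X_1)\clip_T(u'^\top X_1)]|\le|u^\top u'|$. For an independent copy $u'$, it follows that
\begin{equation}\label{eq:chi}
\E_{P_0}(\E_u\Lambda_u)^2\le\E\exp(Nt^2|u^\top u'|)\to1,
\end{equation}
because $\E e^{\lambda u^\top u'}=(1-\lambda^2/d^2)^{-d/2}$ and $Nt^2/\sqrt d\to0$.

Let $M'=X^\top(\phi(S)-\tau\one)/N$. Gaussian integration by parts in $u$ gives
\[
\E_u\big[u^\top\E_{P_u}M'\big]=\frac td\,\E_u\E_{P_u}\big[M'^\top X^\top\tilde h\big],\qquad\tilde h_i=\frac{h_i\one\{|u^\top X_i|\le T\}}{1+t\clip_T(u^\top X_i)h_i}.
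\]
The left side has absolute value at most $\epsilon_n=o(t)$. For every vector $w$, we have $|M'^\top X^\top w|/d\le(\|X\|^2/d)\|w\|_N$. Also, $\E\|\tilde h-h\|_N^2\le T^{-2}+o(1)$. Using (\ref{eq:chi}) to pass to $P_0$, and then letting $T\to\infty$, we obtain $\E_{P_0}[M'^\top X^\top h]/d\to0$.

On the other hand, $\E_{P_0}\|X^\top h\|^2/(Nd)=\tau(1-\tau)$, so
\[
\E_{P_0}[M'^\top X^\top h]/d\ge\tau(1-\tau)-C\big(\E_{P_0}\|\phi-\tau\one-h\|_N^2\big)^{1/2}.
\]
Hence $\E|\phi_N-\tau-h_N|\ge c$ for large $n$, with $c$ depending only on $\gamma$ and $\tau$. Choose $a\in(0,1)$ with $\PP(|s_N-s_0|\le a)\le c/2$. Then (\ref{eq:NP2}) gives $\mathcal L_0^*\ge2q+ac/2$.

\emph{(iii)} Now $R=N^3$ satisfies (\ref{eq:R}), and $\PP(S^*\ne S)\le1/N$. So (\ref{eq:first}), and hence Corollary \ref{cor:length}, holds with $\Len_{0,B}$ on the left. Lemma \ref{lem:lower} gives $\mathcal L_0^*\ge L(\gamma)$. The reverse inequality follows from Theorem \ref{thm:main}, since $\mathcal L_0\le\mathcal L$. \qed

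\section{Proofs for Section \ref{sec:rand}}

The idea is that two nearly binary solutions of $M=0$ are either very close or far apart. A smoothed procedure moves in small steps as the responses change, so it cannot cross the gap. Yet it must move if its sets are to be short.

\begin{proof}[Proof of Theorem \ref{thm:rand}]
By Theorem \ref{thm:main}, $\gamma<1$. By Lemmas \ref{lem:sv} and \ref{lem:kgg}, with high probability the least singular value of $X$ is at least $\sqrt N/C_0$, and
\begin{equation}\label{eq:kgg}
\|w\|_N\le\Gamma\|w\|_1/N\quad\text{whenever }X^\top w=0,\qquad\text{where }\Gamma^2=C\log(e/\gamma)/\gamma\ge1.
\end{equation}
Let $\ell_1=16(\ell+1)$ and $v_i=B\wedge(1/f(\xi_i))$. Since $\E[1/f(\xi_1)]=\infty$, we can choose $B\ge1$, depending only on $\ell$ and $\tau$, such that $\tau\E v_1/4\ge\ell_1+2$.

Suppose, for a contradiction, that $\Delta(\hat C)<\alpha/16$, where $\alpha=1/(24B\Gamma^2)$. Fix $r=\min\{\tau/2,\alpha/(4C_0)\}$. Decrease $\delta$ so that $\limsup_n\Len_{\delta,B}(\hat C)\le\ell+1/2$.

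\emph{Step 1: good states.} Call the state $(\beta,X,\xi)$ \emph{good} if $X$ has the two properties above and
\[
\langle\bar\phi,\one-\bar\phi\rangle_N\le\alpha,\qquad\|M(S,\bar\phi)\|\le r,\qquad\langle\bar\phi,v\rangle_N\le\ell_1.
\]
Given $(S,\beta)$, the coverage indicators computed on $S$ and on $(S^\rho)^*$ with independent seeds are independent, and the second has mean $\bar\phi_N$. They therefore disagree with probability at least $\bar\phi_N(1-\bar\phi_N)$. Unless the test point is resampled or tied, which has probability at most $\rho+o(1)$, the second training set is given by a $2\rho$-perturbation for large $n$. Hence $\limsup_n\E\langle\bar\phi,\one-\bar\phi\rangle_N<\alpha/16$ for small $\rho$.

Applying (\ref{eq:cost}) for each fixed $\beta$, where its error term is uniform, and averaging gives $\E\langle\bar\phi,v\rangle_N\le\ell+1/2+B\sqrt\rho+o(1)$. By Theorem \ref{thm:smooth} and Markov's inequality, we can now fix $\rho$ so that the state is good with probability at least $13/16-o(1)$.

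\emph{Step 2: a gap.} Consider two good states with the same $(\beta,X)$. Put $w=\bar\phi-\bar\phi'$ and $\omega=\|w\|_N$. For $x,y\in[0,1]$,
\[
|x-y|\le(x-y)^2+x(1-x)+y(1-y),
\]
so $\|w\|_1/N\le\omega^2+2\alpha$. Also, $w$ is within $2C_0r$ of the kernel of $X^\top$ in $\|\cdot\|_N$. By (\ref{eq:kgg}), $\omega\le\Gamma(\omega^2+3\alpha)$. Consequently,
\begin{equation}\label{eq:gap}
\omega\le\frac1{2\Gamma}\quad\Longrightarrow\quad\omega\le6\Gamma\alpha=\frac1{4B\Gamma}.
\end{equation}

\emph{Step 3: a path of small steps.} Run the stationary reversible chain that keeps $(\beta,X)$ fixed and, at each step, resamples each $\xi_i$ independently with probability $t$. Given $\beta$, the Efron--Stein decomposition gives
\[
\E\|\bar\phi(S)-\bar\phi(S^t)\|_N^2\le2\sup_k\big(1-(1-t)^k\big)(1-\rho)^{2k}\le t/\rho.
\]
Compare both ends of a step with the dataset in which the affected points are resampled entirely. This shows that one step changes $\bar\phi$ by at most $4t/\rho$ in mean squared $\|\cdot\|_N$-norm. Call a step \emph{admissible} if both ends are good and $\bar\phi$ changes by at most $1/(4\Gamma)$. For a small fixed $t$ and all large $n$, a step is admissible with probability at least $1/2$.

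Let $\mathsf K$ be the transition operator restricted to admissible steps. It is self-adjoint. Fix an even $m$ with $(1-t)^m\le1/2$. By the spectral theorem and Jensen's inequality, the first $m$ steps are all admissible with probability
\[
\langle1,\mathsf K^m1\rangle\ge\langle1,\mathsf K1\rangle^m\ge2^{-m}.
\]
On this event, induction using (\ref{eq:gap}) gives $\|\bar\phi^{(m)}-\bar\phi^{(0)}\|_N\le1/(4B\Gamma)$. Since the last state is good, $\langle\bar\phi^{(0)},v^{(m)}\rangle_N\le\ell_1+1$.

However, given the initial state, the variables $v_i^{(m)}$ are independent and bounded, with means at least $\E v_1/2$. A good initial state has $\langle\bar\phi^{(0)},\one\rangle_N\ge\tau/2$, so the conditional mean of $\langle\bar\phi^{(0)},v^{(m)}\rangle_N$ is at least $\ell_1+2$. By Chebyshev's inequality, the event above has probability at most $B^2/N$. This contradicts the lower bound $2^{-m}$ for large $n$. Therefore $\Delta(\hat C)\ge1/(384B\Gamma^2)$.
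\end{proof}

\section{Technical lemmas from the literature}\label{app:tools}

\begin{lemma}[\citealp{Ver}, Theorem 5.39 and Corollary 5.35]\label{lem:sv}
Let an $m\times p$ matrix have independent isotropic rows of sub-Gaussian norm at most $K$. With probability at least $1-2e^{-ct^2}$, its singular values lie within $C\sqrt p+t$ of $\sqrt m$, where $c$ and $C$ depend only on $K$. For a standard Gaussian matrix, one may take $C=1$ and $c=1/2$.
\end{lemma}

\begin{lemma}[\citealp{Gordon}; \citealp{TOH}]\label{lem:gordon}
Let $\mathcal U$ be a subspace of $\R^N$, let $\mathcal K\subseteq\mathcal U$ be compact and convex, and let $\mathcal V$ be a uniformly random $k$-dimensional subspace of $\mathcal U$. Let $g\sim\mathcal N(0,I_N)$ and $h\sim\mathcal N(0,I_k)$ be independent. Define
\[
\mathcal E=\{\exists w\in\mathcal K:\ w\perp\mathcal V\},\qquad\mathcal E'=\{\exists w\in\mathcal K:\ g^\top w\ge\|h\|\|w\|\}.
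\]
Then $\PP(\mathcal E)\le2\PP(\mathcal E')$ and $\PP(\mathcal E^c)\le2\PP(\mathcal E'^c)$.
\end{lemma}

\begin{proof}
We may assume that $\mathcal K$ is nonempty. Represent $\mathcal V$ as the projection on $\mathcal U$ of the column space of a standard Gaussian matrix $H\in\R^{N\times k}$. Put
\[
O=\min_{w\in\mathcal K}\max_{\|v\|\le1}w^\top Hv,\qquad O'=\min_{w\in\mathcal K}\big(\|h\|\|w\|-g^\top w\big)_+.
\]
Theorem 3 of \citet{TOH} states that $\PP(O<c)\le2\PP(O'\le c)$ and $\PP(O>c)\le2\PP(O'\ge c)$. Since $\mathcal E=\{O=0\}$ and $\mathcal E'=\{O'=0\}$, it remains to let $c\downarrow0$.
\end{proof}

\begin{lemma}[\citealp{Kashin}; \citealp{GG}]\label{lem:kgg}
Let $X$ be an $N\times d$ standard Gaussian matrix with $d<N$. There are absolute constants $c,C>0$ such that, with probability at least $1-e^{-cd}$, every $w$ with $X^\top w=0$ satisfies $\|w\|\le C\sqrt{\log(eN/d)/d}\,\|w\|_1$.
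\end{lemma}

\end{document}
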